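# Doubly Optimal Bandit Learning in Strongly Monotone Games without Knowing the Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $\lambda$-strongly monotone game, players who see only their own losses can combine $\tilde O(\sqrt T)$ regret with last-iterate squared error $\tilde O(1/\sqrt t)$. Existing algorithms need $\lambda$ to do so. We remove this requirement by scoring all learning rates on a shared surrogate loss, as in MetaGrad. A second mechanism lets each player learn its exploration radius as well. For a fixed number of players and fixed action sets, the resulting error is $\tilde O(\lambda^{-3/2}t^{-1/2})$. We prove a matching lower bound, which holds even for centralized algorithms that know $\lambda$.

## 1 Introduction

In a repeated game with bandit feedback, round $t$ proceeds as follows:

- each player $i$ picks an action $\hat x_{i,t}$ from a convex set;
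- the joint action $\hat x_t$ determines a loss $f_i(\hat x_t)$ for each player;
- each player observes one noisy value of its own loss, and nothing else.

An algorithm for this setting has two tasks. When the other players behave arbitrarily, a player faces some sequence of losses $f_t$ and wants small regret against every fixed action $u^*$:
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(u^*)\big).$$
When everybody runs the algorithm, the action actually played should approach the Nash equilibrium $x^*$.

Ba, Lin, Zhang and Zhou [4] obtain $\tilde O(d\sqrt T)$ regret for smooth strongly convex losses in dimension $d$. In strongly monotone games they obtain $\mathbb E\|\hat x_t-x^*\|^2=\tilde O(d/\sqrt t)$. They call this combination *doubly optimal*. Their players must be told the modulus $\lambda$, which depends on everybody's loss function.

We give an algorithm that never uses $\lambda$. It has two versions, whose bounds are shown below up to logarithms. Here $N$ is the number of players and $\nu$ is the barrier parameter of the action sets ($\nu=1$ for a ball).

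| | Regret | Last-iterate squared error |
|---|---|---|
| Fixed exploration (Theorems 1, 2) | $d\nu\sqrt T/\lambda$ | $N^2d\nu\,\lambda^{-2}t^{-1/2}$ |
| Learned exploration (Theorems 1, 3) | $N^{3/2}d^2\nu\sqrt T/\lambda$ | $N^9d^5\nu\,\lambda^{-3/2}t^{-1/2}$ |
| Lower bound, $\lambda$ known (Theorem 4) | | $\min\{1,\lambda^{-3/2}t^{-1/2}\}$ |

The first version recovers the rates of [4] in the dimension and the horizon. The last iterate of the second is minimax optimal in $\lambda$ and $t$ jointly.

## 2 Related Work

Bravo, Leslie and Mertikopoulos [5] proved a $t^{-1/3}$ rate for strongly monotone games with bandit feedback. It was improved to $t^{-1/2}$ in [4, 6, 7], and this exponent is optimal already for one player [10]. These rates rely on step sizes chosen from $\lambda$. To our knowledge, the analyses bound the smoothing bias in norm, which leads to a factor $\lambda^{-2}$ or worse. We have not seen the rate $\lambda^{-3/2}t^{-1/2}$ before, even for known $\lambda$.

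Jordan, Lin and Zhou [8] removed the need for $\lambda$ under gradient feedback, with a regret bound containing a term exponential in $1/(\lambda^2\log T)$. For a single bandit learner, Hazan and Levy [9] use a known modulus, while Luo, Zhang and Zhao [11] need the curvature of each loss to be revealed after the round. Kernel methods [12] need no curvature. They have a higher dependence on $d$ and come with no last-iterate guarantee in games.

Our starting point is the method of Gouda, Naveed and Kamath [1], who make strongly convex Adagrad parameter-free using MetaGrad [2] and Maler [3]. Experts with different learning rates share one gradient. They are scored by a surrogate loss whose quadratic term is later cancelled by the unknown curvature. This suits bandit feedback, where the experts cannot afford separate queries.

Several other ingredients are borrowed. Asgari [13] and Yang et al. [14] observed that the surrogate is jointly convex in $(\eta,\eta u)$, so one learner can handle every learning rate. Lee et al. [15] used a barrier on a lifted cone, and the negative term it produces, to control bandit estimates. Our sampling builds on [9, 16]. Centering a learner at its past average appears in [17]. Our random test resembles the optimism argument for Thompson sampling [18].

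## 3 Setup

### 3.1 Notation

Player $i\in\{1,\dots,N\}$ acts in $X_i\subset\mathbb R^{d_i}$, with $d_i\le d$. We write $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_N)$. We drop the index $i$ when discussing one player. The norm $\|\cdot\|$ is Euclidean.

The symbols $C,C_1,C_2,c_0,c_1$ denote absolute constants. The relation $\lesssim$ and the notation $O(\cdot)$ hide factors depending only on the constant $L$ below. The notation $\tilde O$ also hides powers of $\log(Nd\nu t)$.

### 3.2 Assumptions and Definitions

**Assumption 1.** Each $X_i$ is a convex body of diameter at most $1$. It has a $\nu$-self-concordant barrier $\Phi_i$ whose minimum is $0$, attained at $o_i$. We write $\|h\|_x^2=h^\top\nabla^2\Phi(x)h$.

**Assumption 2.** For some $L\ge1$, the map $F$ is $L$-Lipschitz and $\|F_i\|\le L$. Player $i$ observes $y_{i,t}\in[-1,1]$. Given the past and all current random choices of the players, its mean is $f_i(\hat x_t)$.

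**Definition 1: Strong monotonicity.** The game is $\lambda$-strongly monotone, with $\lambda\in(0,1]$, if there are weights $w_i\in[1,L]$ such that
$$\sum_iw_i\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\ge\lambda\|x-x'\|^2\quad\text{for all }x,x'.$$
Such a game has a unique equilibrium $x^*$, and it satisfies $\langle F_i(x^*),x_i-x_i^*\rangle\ge0$. Hence
$$\sum_iw_i\langle F_i(x),x_i-x_i^*\rangle\ge\lambda\|x-x^*\|^2.\tag{1}$$

**Definition 2: Adversarial setting.** One player faces $\lambda$-strongly convex losses $f_t$, with $\lambda\in(0,1]$. Each loss satisfies Assumption 2 and may depend on earlier rounds.

The players share a clock and the numbers $N,d,\nu$. They do not communicate or share randomness. They know none of $\lambda$, $L$ and $w_i$.

## 4 Algorithm

Time is divided into epochs. Epoch $k$ consists of $M$ blocks of $n=2^k$ rounds, and uses
$$\ell=\lceil\ln(8Nd\nu n)\rceil,\qquad m=2(d+1+\ell),\qquad \Lambda=\nu\ell,\qquad P=m\Lambda\sqrt\ell,$$
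$$\delta_0^2=\frac P{\sqrt n},\qquad \bar\eta=\frac{\Lambda}{c_0P\sqrt n}=\frac1{c_0m\sqrt{\ell n}},\qquad X^n=\Big(1-\frac1n\Big)X+\frac on .$$

With **fixed exploration** we set $K=0$ and $M=1$. With **learned exploration** we set $K=c_1\sqrt N$ and $M=200N\ell$. The constants $c_0,c_1\ge2$ are chosen in Lemmas 3 and 4. Put $\chi=1+K\sqrt d$.

The first epoch is the least $k_0$ such that $n\ge800\chi^2P^2$ for all $k\ge k_0$. By minimality, $n\lesssim\chi^2P^2$ in that epoch.

An exploration radius $\delta\ge\delta_0$ determines three quantities:
$$a=\delta_0^2/\delta,\qquad \rho=\delta^3/\delta_0^2,\qquad \sigma=a\sqrt{n/\Lambda}.$$
Informally, $a$ is the smallest gradient that one block can detect, and $\rho$ is the displacement at which exploration should increase. We will use $a\le\delta_0\le\delta\le\rho$, $a\rho=\delta^2$ and $\sigma\ge m/\delta$.

**Experts.** As in [1, 3], the surrogate loss for learning rate $\eta$ is
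$$s_t^\eta(u)=-\eta\langle g_t,x_t-u\rangle+\eta^2\sigma^2\|x_t-u\|^2 .$$
Given an anchor $c\in X$, define
$$J_t(\eta,u)=\sum_{\tau\le t}s_\tau^\eta(u)+n\eta^2\sigma^2\|u-c\|^2+B(\eta,u),$$
$$B(\eta,u)=400\,\Phi(u)+800\,\nu\ln(\bar\eta/\eta).$$
Expert $\eta$ proposes the minimizer of $J_t(\eta,\cdot)$, and the master follows the expert with the least value. In the variables $(\eta,\eta u)$ this is a single convex program, which we assume is solved exactly.

> **Algorithm 1: Meta algorithm.** Input: anchor $c$, radius $\delta$, push vector $\zeta$.
>
> For $t=1,2,\dots$:
> 1. Let $(\eta_t,x_t)$ minimize $J_{t-1}$ over $[\bar\eta/n,\bar\eta]\times X^n$.
> 2. Set $A_t=(\nabla^2\Phi(x_t)+\delta^{-2}I)^{-1/2}$. Draw $Z_t$ with density proportional to $e^{-m\|z\|}$.
> 3. If $\|Z_t\|\le1$, play $\hat x_t=x_t+A_tZ_t$ and set $\hat g_t=m\,y_tA_t^{-1}Z_t/\|Z_t\|$. Otherwise play $\hat x_t=x_t$ and set $\hat g_t=0$.
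> 4. Pass $g_t=\hat g_t+\zeta$ to all experts.

> **Algorithm 2: Schedule.** Start with $c=o$ and $\delta=0$. In epoch $k=k_0,k_0+1,\dots$:
> 1. Set $\delta\leftarrow\max\{\delta/2,\delta_0\}$.
> 2. In each block, draw a fresh vector $\xi$ of independent uniform signs. Start Algorithm 1 afresh with $\zeta=Ka\xi$.
> 3. *(Learned exploration only.)* Whenever $\sum\|x_t-c\|^2$ over the current run reaches $n\rho^2$, double $\delta$. Update $a,\rho,\sigma,\zeta$ and restart Algorithm 1 for the rest of the block.
> 4. At the end of the epoch, replace $c$ by the average of the epoch's points $x_t$.

The push tests for flatness. If a small random force moves a player far, that player explores more. If nobody moves far, Lemma 4 shows that the anchors are accurate.

A run of Algorithm 1 is called a *phase*. Doubling requires $\rho\le1$. Hence $\delta\le2$ always, and each player doubles at most $\ell$ times per epoch. The choice of $k_0$ ensures $\|\zeta\|\le\sigma$.

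## 5 Regret Analysis

### 5.1 Preliminaries

We use the following facts from [19, §§2.1–2.3 and Prop. 5.1.4] and [20, Thm. 4.1.7]. Let $x\in\operatorname{int}X$ and $u\in X$.

- **(F1)** If $\|h\|_x\le1$, then $x+h\in X$. Also $|\langle\nabla\Phi(x),h\rangle|\le\sqrt\nu\|h\|_x$ for all $h$, and $\langle\nabla\Phi(x),u-x\rangle\le\nu$. Finally, $\Phi\le\nu\ln n$ on $X^n$.
- **(F2)** As a function of $z=(\eta,\eta u)$, $B$ is a self-concordant barrier for the cone generated by $\{1\}\times X$. Every $h$ in this cone satisfies $-\langle\nabla B(z),h\rangle\ge(h^\top\nabla^2B(z)h)^{1/2}$.
- **(F3)** A self-concordant $J$ satisfies $J(z')\ge J(z)+\langle\nabla J(z),z'-z\rangle+r-\ln(1+r)$. Here $r$ is the length of $z'-z$ in the norm given by $\nabla^2J(z)$.

In particular, all actions are feasible and $\|\hat x_t-x_t\|\le\delta$. Moreover, for every $h$,
$$|\langle\hat g_t,h\rangle|\le m\|h\|_{x_t}+\sigma\|h\|.\tag{2}$$
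Let $\mathbb E_t$ condition on everything before the perturbations of round $t$ are drawn. By symmetry, $\mathbb E_t\hat x_t=x_t$.

#### Lemma 1

In a game, put $u_i=(1-\frac1n)x_i^*+\frac{o_i}n$. Then
$$\sum_iw_i\langle\mathbb E_t\hat g_{i,t},x_{i,t}-u_i\rangle\ge\lambda\|x_t-x^*\|^2-3L^2\sum_i\delta_i^2 .$$
In the adversarial setting, put $u=(1-\frac1n)u^*+\frac on$. Then
$$\mathbb E_tf_t(\hat x_t)-f_t(u^*)\le\langle\mathbb E_t\hat g_t,x_t-u\rangle-\frac\lambda2\|x_t-u^*\|^2+3L\delta^2 .$$

**Proof:** Condition on the other players' actions, and let $f$ be player $i$'s loss as a function of its own action. Write $Z=rS$, where $S$ is uniform on the sphere and $r$ is Gamma with shape $d_i$ and rate $m$. Let $U$ be uniform in the unit ball. The divergence theorem gives
$$\mathbb E[\hat g\mid r]=\mathbf 1\{r\le1\}\,\frac{mr}{d_i}\,\mathbb E_U\nabla f(x+rAU).$$

The factor $mr/d_i$ turns the law of $r$ into that of a Gamma variable $r'$ with shape $d_i+1$ and rate $m$. Since $\|U\|$ is $\mathrm{Beta}(d_i,1)$, the vector $r'U$ has the same law as $Z$. Coupling $Z=r'U$ gives
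$$\mathbb E\hat g=\mathbb E\big[\mathbf 1\{r'\le1\}\nabla f(\hat x)\big].$$
A Chernoff bound gives $\Pr(r'>1)\le2^{d+1}e^{-m/2}\le1/n$. Therefore
$$\|\mathbb E_t\hat g_{i,t}-\mathbb E_tF_i(\hat x_t)\|\le L/n .$$

Up to this error, all players estimate $F$ averaged over the same distribution. Replacing $\mathbb E_t\hat g_i$ by $\mathbb E_tF_i(\hat x)$, and $u_i$ by $x_i^*$, costs at most $2L^2/n\le2L^2\delta_i^2$ per player. Next,
$$\mathbb E_t\langle F_i(\hat x),x_i-x_i^*\rangle=\mathbb E_t\langle F_i(\hat x),\hat x_i-x_i^*\rangle-\mathbb E_t\langle F_i(\hat x)-F_i(x),\hat x_i-x_i\rangle .$$
Multiply by $w_i$ and sum. The first terms total at least $\lambda\|x-x^*\|^2$, by (1) and Jensen's inequality. The subtracted terms total at most $L^2\sum_i\delta_i^2$.

The second claim follows from the same steps with weight $1$. In place of (1), use $\langle\nabla f_t(\hat x),\hat x-u^*\rangle\ge f_t(\hat x)-f_t(u^*)+\frac\lambda2\|\hat x-u^*\|^2$. ∎

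### 5.2 Meta Regret

Within a phase, define
$$R_t(u)=\sum_{\tau\le t}\langle g_\tau,x_\tau-u\rangle,\qquad Q_t(u)=n\|c-u\|^2+\sum_{\tau\le t}\|x_\tau-u\|^2 .$$

#### Lemma 2

On every sample path, for all $u\in X^n$ and $0\le t\le n$,
$$R_t(u)+\frac{na}\ell\|x_{t+1}-c\|+\frac1{\bar\eta}\|u-x_{t+1}\|_{x_{t+1}}\le Ca\sqrt{nQ_t(u)}+Cc_0n\delta^2 .$$

The proof is in the appendix. The second term on the left will control the last iterate. The third will control the noise near the boundary.

### 5.3 Total Regret

#### Theorem 1

In the adversarial setting, fixed exploration has $\mathrm{Regret}_T=\tilde O(d\nu\sqrt T/\lambda)$. Learned exploration has $\mathrm{Regret}_T=\tilde O(N^{3/2}d^2\nu\sqrt T/\lambda)$.

**Proof:** If $T$ lies in the first epoch, the regret is at most $LT\lesssim\chi P\sqrt{MT}$, which suffices. Otherwise, let $V_k$ be the sum of $\|x_t-u^*\|^2$ over the rounds $t\le T$ of epoch $k$. Set $V_{k_0-1}$ equal to the length of the first epoch. Put
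$$\bar V_k=V_k+V_{k-1}+1,\qquad \gamma_k=n\delta_0^2=P\sqrt n.$$
Let $\delta_{(k)}$ be the last radius in epoch $k$.

An epoch has at most $2M$ phases, and Jensen's inequality gives $Mn\|c-u^*\|^2\lesssim V_{k-1}$. So the final values of $Q(u)$ in these phases sum to $O(\bar V_k)$. Apply Lemma 2 to each phase, and use $a\le\delta_0$, $\|\zeta\|\le\chi\delta_0$ and Cauchy–Schwarz:
$$\sum_{t\in\text{epoch }k}\big(\langle\hat g_t,x_t-u\rangle+3L\delta_t^2\big)\lesssim\chi\sqrt{M\gamma_k\bar V_k}+Mn\delta_{(k)}^2 .$$

At a doubling, $n\rho^2\lesssim\bar V_k$, which means $(n\delta^2)^3\lesssim\gamma_k^2\bar V_k$. Hence
$$2^k\delta_{(k)}^2\le\tfrac12\,2^{k-1}\delta_{(k-1)}^2+\gamma_k+O\big(\gamma_k^{2/3}\bar V_k^{1/3}\big).$$
Summing gives $\sum_k2^k\delta_{(k)}^2\lesssim\sum_k(\gamma_k+\gamma_k^{2/3}\bar V_k^{1/3})$.

Now take $M$ at its value in the last epoch. Lemma 1 and Young's inequality yield
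$$\mathrm{Regret}_T\le\mathbb E\sum_k\Big(\frac\lambda4\bar V_k-\frac\lambda2V_k\Big)+O\Big(\frac{\chi^2M+M^{3/2}}\lambda\sum_k\gamma_k\Big).$$
The first sum is at most $V_{k_0-1}+\sum_k1\lesssim M\chi\sum_k\gamma_k$. Also $\sum_k\gamma_k\lesssim P\sqrt{T/M}$. The regret is therefore $O\big((\chi^2\sqrt M+M)P\sqrt T/\lambda\big)$, and $P=\tilde O(d\nu)$. ∎

## 6 Last-Iterate Analysis

In Sections 6.1–6.3, all players run the same version in a $\lambda$-strongly monotone game. The points $u_i$ are those of Lemma 1.

### 6.1 One Block

Number the rounds of a block $1,\dots,n$. Let $\Delta=\sum_i\delta_i^2$ at its end. Define
$$H=\sum_iw_i\sum_\varphi a_\varphi\sqrt{nQ_\varphi},\qquad W_t=\sum_{\tau\le t}\sum_iw_i\langle\zeta_{i,\tau},u_i-x_{i,\tau}\rangle,\qquad W^*=\max_{0\le t\le n}W_t.$$
Here $\varphi$ ranges over player $i$'s phases in the block, and $Q_\varphi$ is the final value of $Q(u_i)$ in that phase.

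#### Lemma 3

For a suitable $c_0$, the following holds with probability at least $1-e^{-10\ell}$. For all $0\le t\le n$,
$$\lambda\sum_{\tau\le t}\|x_\tau-x^*\|^2+\frac n\ell\sum_ia_{i,t+1}\|x_{i,t+1}-c_i\|\le C_2H+O(n\Delta)+W^*+W_t.$$
The second sum is omitted when $t=n$.

**Proof:** Call the left side $G_t$. Put
$$Y_t=\sum_iw_i\|u_i-x_{i,t}\|_{x_{i,t}}\quad(1\le t\le n),\qquad Y_{n+1}=0,\qquad Y^*=\max_tY_t.$$
Define the martingale
$$\Xi_t=\sum_{\tau\le t}\sum_iw_i\langle\mathbb E_\tau\hat g_{i,\tau}-\hat g_{i,\tau},\,x_{i,\tau}-u_i\rangle.$$
Sum Lemma 2, with weights $w_i$, over all phases begun by round $t+1$. A player's radii within a block form a geometric sequence. Together with Lemma 1, this gives
$$G_t+Y_{t+1}/\bar\eta\le CH+O(n\Delta)+W_t+\Xi_t.\tag{3}$$

By (2), the increments of $\Xi$ are bounded by the predictable quantities
$$b_\tau=2mY_\tau+2\sum_iw_i\sigma_{i,\tau}\|x_{i,\tau}-u_i\|.$$
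Minkowski's inequality gives
$$\Big(\sum_\tau b_\tau^2\Big)^{1/2}\le2m\sqrt n\,Y^*+2H/\sqrt\Lambda .$$

We also need a crude deterministic bound. We have $\bar\eta m\le1$ and $\bar\eta\sigma\le1$. So by Lemma 2 and (2), each local distance $\|u-x_{t+1}\|_{x_{t+1}}$ is at most $Cn$ plus the sum of the earlier ones in its phase. It is therefore at most $Cn2^n$, and $\sum_\tau b_\tau^2\le L^2N^2C^n$.

The maximal Azuma inequality states that
$$\Pr\Big(\exists t:\ \Xi_t\ge z,\ \sum_{\tau\le t}b_\tau^2\le v\Big)\le e^{-z^2/(2v)}.$$
Apply it to the $O(n+\ln N)$ values $v=L^22^j$, $j\ge0$, that cover the possible range. With probability at least $1-e^{-10\ell}$, for all $t$,
$$\Xi_t\le C_1\big(m\sqrt{\ell n}\,Y^*+H+L\sqrt\ell\big).$$
The constant $C_1\ge1$ does not depend on $c_0$.

Choose $c_0=2C_1$, so that the first term equals $Y^*/(2\bar\eta)$. The last term is $O(n\Delta)$. Applying (3) at the time when $Y_{t+1}=Y^*$ gives
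$$\frac{Y^*}{2\bar\eta}\le(C+C_1)H+O(n\Delta)+W^*.$$
Substituting this back into (3) proves the lemma. ∎

### 6.2 Fixed Exploration

We first set up an argument common to both versions. Let $v_p$ be the largest block average of $\|x_t-x^*\|^2$ in epoch $p$. By Jensen's inequality, the anchors of epoch $p+1$ satisfy $\|c-x^*\|^2\le v_p$.

Let round $t$ lie in epoch $k$, so that $t\le2Mn$. Put $j=\max\{k_0,\lceil k/2\rceil\}$. If $k\le j+3$, then $n\lesssim\chi^2P^2$, and the trivial bound $\|\hat x_t-x^*\|^2\le N$ implies Theorems 2 and 3. We therefore assume $k>j+3$.

In each of the epochs $j,\dots,k$ we will discard an event of probability at most $2e^{-2\ell}$. These events contribute $O(1/n)$ to the expected error.

Finally, with $\delta_0$ taken in epoch $k$,
$$3^{-(k-j)}\lesssim\chi\delta_0^2,\qquad \sum_{p\le k}3^{-(k-p)}\,\delta_0^2(\text{epoch }p)\lesssim\delta_0^2.\tag{4}$$
For the first bound, use $2^{k_0/2}\lesssim\chi P$ if $j=k_0$, and $3^{-k/2}\le2^{-k/2}$ otherwise. The second holds because $\delta_0^2$ shrinks by a factor of at most $\sqrt2$ per epoch.

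#### Theorem 2

With fixed exploration, for every $t$,
$$\mathbb E\|\hat x_t-x^*\|^2=\tilde O\Big(\frac{N^2d\nu}{\lambda^2\sqrt t}\Big).$$

**Proof:** Here $a=\delta=\delta_0$ and $W_t=0$. In an epoch $p\in(j,k]$, Lemma 3 and Cauchy–Schwarz give
$$\lambda v_p+\frac{\delta_0}\ell\max_\tau\sum_i\|x_{i,\tau}-c_i\|\lesssim\delta_0\sqrt{N(v_p+v_{p-1})}+N\delta_0^2.\tag{5}$$
By Young's inequality, $v_p\le v_{p-1}/3+O(N\delta_0^2/\lambda^2)$. Starting from $v_j\le N$ and using (4), we obtain $v_{k-1},v_k\lesssim N\delta_0^2/\lambda^2$.

Now (5) gives $\sum_i\|x_{i,t}-c_i\|\lesssim\ell N\delta_0/\lambda$. Adding the anchor error and the perturbation,
$$\|\hat x_t-x^*\|^2\lesssim\ell^2N^2\delta_0^2/\lambda^2.$$
Since $\delta_0^2\lesssim P/\sqrt t$, the theorem follows. ∎

### 6.3 Learned Exploration

Define the weighted anchor error
$$\mathcal E=\sum_iw_ia_i\|c_i-u_i\|.$$
During an epoch, $\mathcal E$ can only decrease and $\sum_i\delta_i^2$ can only increase. Let $\mathcal E_p$ be the value of $\mathcal E$ at the start of epoch $p$. Let $\Delta_p$ be the value of $\sum_i\delta_i^2$ at its end.

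No player can observe $\mathcal E$. The next lemma bounds it by the radii that the players have chosen.

#### Lemma 4

For a suitable $c_1$, the following holds in epoch $p$ with probability at least $1-2e^{-2\ell}$:
$$\lambda v_p+\frac1\ell\max_\tau\sum_ia_{i,\tau}\|x_{i,\tau}-c_i\|\lesssim\chi(\mathcal E_p+\Delta_p),\tag{6}$$
$$\mathcal E_{p+1}\lesssim\chi\Delta_p.\tag{7}$$

**Proof:** Since $M\le e^{2\ell}$, Lemma 3 holds in all blocks except with probability $e^{-8\ell}$.

Consider a block, with $\mathcal E$ taken at its start. Every phase satisfies $\sum\|x_\tau-c\|^2\le n\rho^2+1\le2n\rho^2$. Thus $Q_\varphi\le3n\|c_i-u_i\|^2+4n\rho_\varphi^2$. Summing geometric series and using $a\rho=\delta^2$ gives
$$H\le4n\mathcal E+O(n\Delta),\qquad W_t\le-\sum_{\tau\le t}\sum_iw_i\langle\zeta_{i,\tau},c_i-u_i\rangle+O(\chi n\Delta).\tag{8}$$
The double sum has absolute value at most $\chi n\mathcal E$. So Lemma 3 gives (6).

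Call a block *optimistic* if, at its start,
$$\sum_iw_i\langle\zeta_i,c_i-u_i\rangle\ge\frac{c_1}2\,\mathcal E .$$
Given the past, the left side is a Rademacher sum with variance
$$K^2\sum_iw_i^2a_i^2\|c_i-u_i\|^2\ge c_1^2\mathcal E^2.$$
By the Paley–Zygmund inequality and symmetry, the block is optimistic with conditional probability at least $3/32$.

A Chernoff bound shows that more than $N\ell$ of the $200N\ell$ blocks are optimistic, except with probability $e^{-2\ell}$. At most $N\ell$ blocks contain a doubling. So some optimistic block contains none.

In that block the pushes are constant, and (8) gives
$$W^*\lesssim\chi n\Delta,\qquad W_n\le-\frac{c_1}2n\mathcal E+O(\chi n\Delta).$$
Lemma 3 at $t=n$ now implies
$$0\le\Big(4C_2-\frac{c_1}2\Big)n\mathcal E+O(\chi n\Delta).$$
Choose $c_1=8C_2+2$. Then $\mathcal E\lesssim\chi\Delta_p$ in this block, and hence also at the end of the epoch.

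It remains to pass to the next epoch. The anchor $c_i$ moves by at most $2\rho_i$, where $\rho_i$ is the final value. This adds at most $2w_i\delta_i^2$ to $\mathcal E$. The point $u_i$ moves by at most $1/n\le\delta_i^2$. Finally, $a_i$ grows by at most a constant factor. This proves (7). ∎

#### Theorem 3

With learned exploration, for every $t$,
$$\mathbb E\|\hat x_t-x^*\|^2=\tilde O\Big(\frac{N^9d^5\nu}{\lambda^{3/2}\sqrt t}\Big).$$

**Proof:** Assume the conclusions of Lemma 4 in epochs $j,\dots,k$. Let $j+2\le p\le k$, and put $S_p=\Delta_p+\Delta_{p-1}+\Delta_{p-2}$. By (6) and (7),
$$v_p+v_{p-1}\lesssim\chi^2S_p/\lambda .$$

A player doubles in epoch $p$ only when $\rho^2\le2(v_p+v_{p-1})$. If it doubles at all, its final radius therefore satisfies $\delta_i^6\lesssim\delta_0^4\chi^2S_p/\lambda$. Otherwise it keeps the radius from Step 1 of Algorithm 2.

Put $D_p=N^{3/2}\chi\delta_0^2/\sqrt\lambda$, with $\delta_0$ taken in epoch $p$. Summing over the players and applying Young's inequality,
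$$\Delta_p\le\frac{\Delta_{p-1}}4+N\delta_0^2+O\big((D_p^2S_p)^{1/3}\big)\le\frac{\Delta_{p-1}}4+\frac{S_p}{100}+O(D_p).$$

It follows that $U_p=\Delta_p+\Delta_{p-1}/20$ satisfies $U_p\le U_{p-1}/3+O(D_p)$. We have $U_{j+1}\le5N$. So (4) gives $\Delta_{k-2},\Delta_{k-1},\Delta_k\lesssim D_k$. Consequently,
$$\|c-x^*\|^2\le v_{k-1}\lesssim\chi^2D_k/\lambda,\qquad \|\hat x_t-x_t\|^2\lesssim D_k .$$

Also $1/a_{i,t}=\delta_{i,t}/\delta_0^2\lesssim\sqrt{D_k}/\delta_0^2$. By (6) and (7),
$$\|x_t-c\|^2\lesssim\frac{\ell^2\chi^4D_k^3}{\delta_0^4}=\frac{\ell^2\chi^7N^{9/2}\delta_0^2}{\lambda^{3/2}} .$$
This dominates the other two terms. Substituting $\chi\lesssim\sqrt{Nd}$ and $\delta_0^2\lesssim P\sqrt{M/t}$ proves the theorem. ∎

### 6.4 Lower Bound

#### Theorem 4

Let $0<\lambda\le1/4$. Consider any algorithm that knows $\lambda$, controls both players of a two-player game, and sees both observations for $T$ rounds. There is a $\lambda$-strongly monotone game with scalar actions and $L=4$ in which its estimate $\tilde x$ satisfies
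$$\mathbb E\|\tilde x-x^*\|^2\ge\frac1{300}\min\Big\{1,\frac1{\lambda^{3/2}\sqrt T}\Big\}.$$

**Proof:** Let $X_1=X_2=[-\frac12,\frac12]$ and $z=x_1-x_2$. Put
$$h^2=\min\{\lambda/4,(20\lambda T)^{-1/2}\},\qquad \phi(z)=\sqrt\lambda\,h^2\sin(z/h).$$
Define two games by
$$f_2=\tfrac12z^2+\lambda(x_1^2+x_2^2),\qquad f_1^\pm=f_2\pm\phi(z).$$
All losses lie in $[-\frac34,\frac34]$. The observations are independent $\pm1$ variables with these means, and Assumption 2 holds with $L=4$.

We have $|\phi''|\le\sqrt\lambda$. So the quadratic form of the Jacobian of $F$ at a vector $e$ is
$$(e_1-e_2)^2+2\lambda\|e\|^2\pm\phi''(z)\,e_1(e_1-e_2)\ge2\lambda\|e\|^2-\tfrac\lambda4e_1^2\ge\lambda\|e\|^2 .$$
Both games are therefore $\lambda$-strongly monotone with unit weights.

The equation $F=0$ is equivalent to
$$(2+2\lambda)z=\mp\phi'(z),\qquad x_1+x_2=\mp\frac h{2\sqrt\lambda}\cos(z/h).$$
The first equation has a solution with $|z|\le h/4$, where the cosine is at least $7/8$. The resulting point is interior, so it is the equilibrium. The two equilibria are at distance at least $h/(2\sqrt\lambda)$.

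At any action, the two means of $y_1$ differ by at most $2\sqrt\lambda h^2$. Bounding relative entropy by chi-squared divergence, each round contributes at most
$$\frac{4\lambda h^4}{1-9/16}\le10\lambda h^4.$$
The total is at most $1/2$. By Pinsker's inequality, the two transcripts are within total variation $1/2$.

In one of the games, the error is therefore at least $h/(4\sqrt\lambda)$ with probability at least $1/4$. The expected squared error is at least $h^2/(64\lambda)$, which gives the claim. ∎

**Remark:** The estimate $\tilde x$ may be the next action played. Theorems 3 and 4 thus determine the minimax last-iterate rate in $\lambda$ and $t$, up to logarithms. Knowledge of $\lambda$ and communication between the players improve neither exponent.

## 7 Conclusion and Future Work

Sharing one bandit estimate among all learning rates gives doubly optimal learning in strongly monotone games without the modulus. Random pushes also let the players find a suitable exploration radius, which gives the optimal last-iterate dependence on $\lambda$.

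Two questions remain open. Learned exploration pays large powers of $N$ and $d$, and we do not know whether $\lambda^{-3/2}$ can be combined with linear dependence on $d$ when $\lambda$ is unknown. Our adversarial regret also scales as $1/\lambda$, whereas the tuned bound of [9] scales as $1/\sqrt\lambda$.

## Appendix A: Proof of Meta Regret

Work in the coordinates $z=(\eta,\eta u)$. The feasible set is convex in these coordinates, and $0\le B\le1200\Lambda$ on it. The objective
$$J_t=-\eta R_t(u)+\eta^2\sigma^2Q_t(u)+B$$
is a convex quadratic plus $B$, so it is self-concordant. Let $J_t^*$ be its minimum, attained at $z_{t+1}$. Put $q_t=\eta_{t+1}^2\sigma^2Q_t(x_{t+1})$.

**Step 1: Derivatives of the barrier.** At $z=(\eta,\eta x)$, write a direction as $h=\eta(\varepsilon,\,e+\varepsilon x)$. At $z+rh$, the decision variable equals $x+re/(1+r\varepsilon)$. Differentiating in $r$ and using (F1),
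$$\langle\nabla B,h\rangle=400\langle\nabla\Phi(x),e\rangle-800\nu\varepsilon,\tag{9}$$
$$h^\top\nabla^2B\,h=400\big(\|e\|_x^2-2\varepsilon\langle\nabla\Phi(x),e\rangle+2\nu\varepsilon^2\big)\ge100\big(\|e\|_x^2+\nu\varepsilon^2\big).\tag{10}$$

**Step 2: If $J_t^*\ge-200\Lambda$, then $q_t\le2200\Lambda$.** Suppose first that $\eta_{t+1}=\bar\eta/n$. Since $Q_t\le2n$, we get $q_t\le2\Lambda/(c_0n\delta)^2\le\Lambda$.

Otherwise $\eta$ can be decreased, and optimality gives
$$-\eta_{t+1}R_t(x_{t+1})+2q_t-800\nu\le0.$$
Hence $J_t^*\le800\nu-q_t+1200\Lambda$, and the claim follows.

**Step 3: $J_t^*\ge-200\Lambda t/n$ for $t\le n$.** We use induction, starting from $J_0^*\ge0$. Let $h$ have unit length in the norm of $\nabla^2J_{t-1}(z_t)$. By (10) and the anchor term,
$$\|e\|_{x_t}\le\tfrac1{10},\qquad|\varepsilon|\le\tfrac1{10},\qquad\eta_t\sigma\|e+\varepsilon(x_t-c)\|\le(2n)^{-1/2}.$$

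The linear part of the new surrogate vanishes at $z_t$. Its derivative along $h$ is $\eta_t\langle g_t,e\rangle$. By (2), $\|\zeta\|\le\sigma$ and Step 2,
$$\eta_t|\langle g_t,e\rangle|\le\bar\eta m\|e\|_{x_t}+2\eta_t\sigma\|e\|\le\frac{2+\sqrt{q_{t-1}}/5}{\sqrt n}\le\kappa,\qquad \kappa=\sqrt{\frac{200\Lambda}n}\le\frac12.$$

The quadratic part of the new surrogate is nonnegative. By (F3) and first-order optimality of $z_t$,
$$J_t^*\ge J_{t-1}^*+\inf_{r\ge0}\{r-\ln(1+r)-\kappa r\}=J_{t-1}^*+\kappa+\ln(1-\kappa)\ge J_{t-1}^*-\kappa^2 .$$
This completes the induction.

**Step 4: Comparison with an expert.** Let $z=(\eta,\eta u)$ be feasible. First-order optimality and convexity of $J_t-B$ give
$$J_t(z)\ge J_t^*+B(z)-B(z_{t+1})-\langle\nabla B(z_{t+1}),z-z_{t+1}\rangle .$$
By (9), $\langle\nabla B(z_{t+1}),z_{t+1}\rangle=-800\nu$. Define $\Gamma=-\langle\nabla B(z_{t+1}),\eta_{t+1}(1,u)\rangle$. Rearranging and dividing by $\eta$,
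$$R_t(u)+\frac\Gamma{\eta_{t+1}}\le\eta\sigma^2Q_t(u)+\frac{2200\Lambda}\eta.\tag{11}$$

The direction $\eta_{t+1}(1,u)$ has $\varepsilon=1$ and $e=u-x_{t+1}$. So (9) and (F1) give $\Gamma\ge400\nu$. Likewise, (10) and (F2) give $\Gamma\ge10\|u-x_{t+1}\|_{x_{t+1}}$.

Step 2 gives $\eta_{t+1}\sigma\sqrt n\,\|x_{t+1}-c\|\le47\sqrt\Lambda$. Averaging the two bounds on $\Gamma$, we obtain
$$\frac\Gamma{\eta_{t+1}}\ge\frac{200\nu+5\|u-x_{t+1}\|_{x_{t+1}}}{\eta_{t+1}}\ge\frac{na}\ell\|x_{t+1}-c\|+\frac1{\bar\eta}\|u-x_{t+1}\|_{x_{t+1}} .$$

Finally, choose $\eta=\min\{\bar\eta,\sqrt{\Lambda/Q_t(u)}/\sigma\}$. This is at least $\bar\eta/n$, because $Q_t\le2n$ and $\delta\ge n^{-1/4}$. The right side of (11) is then at most
$$2201\,\sigma\sqrt{\Lambda Q_t(u)}+2200\,\Lambda/\bar\eta=2201\,a\sqrt{nQ_t(u)}+2200\,c_0n\delta_0^2 .$$
Since $\delta_0\le\delta$, this proves Lemma 2. ∎
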